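\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{as}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\XX}{\mathbb X}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Knight--Walras Equilibria on General State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bei\ss ner and Riedel proved that equilibria with sublinear prices exist when there are finitely many states. We prove existence on arbitrary measurable spaces. The priors are equivalent, compact in total variation, and satisfy a tail condition. Preferences are convex, monotone, suitably continuous, and averse to noise on the events that distinguish the priors. The last condition is automatic with countably many states. It cannot be dropped: on an atomless space, a compact set of priors with bounded likelihood ratios guarantees existence without it if and only if the set is a singleton. Nor can compactness be relaxed to weak compactness, even for two risk--neutral expected utility agents and arbitrarily small ambiguity.
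\end{abstract}

\medskip
{\footnotesize\noindent{\it Key words and phrases:} Knightian Uncertainty, Sublinear Prices, General Equilibrium, Infinite State Spaces\\
{\it JEL subject classification: C62, D52, D81}}

\section{Introduction}

A market that does not know the distribution of the state may value a contingent trade by its largest expected cost over a set of priors. Bei\ss ner and Riedel (2016, 2019) call the resulting competitive equilibrium a \emph{Knight--Walras equilibrium} and prove its existence for finite state spaces. Most statistical and financial models have a continuum of states. We ask when equilibria exist in such models.

Our main result is an existence theorem without any restriction on the state space. The priors have to be equivalent and compact in total variation. Their likelihood ratios have to be bounded, or to have bounded moments if utilities satisfy a H\"older--type condition. Besides convexity and uniform versions of continuity and monotonicity, we impose one new condition on preferences: removing rapid fluctuations of consumption on an event does not hurt in the limit. It is needed only for events generated by the likelihood ratios. Multiple prior, variational and smooth ambiguity preferences over the market's priors satisfy it. The theorem contains Theorem 1 of Bei\ss ner and Riedel (2016). It also shows that the fraction of the aggregate endowment which is disposed of can be made the same in all states.

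The proof passes to the limit in finite economies, as in Bewley (1972). Prices and consumption converge only weakly, so the value of a trade need not converge to the value of the limit trade. With one prior, the errors have a common sign and add up to zero, so they vanish. With several priors, each agent's error is measured under a different prior, and this argument fails. We recover it conditionally on the likelihood ratios.

We then show that the difficulty is real. Fix a compact set of priors with bounded likelihood ratios. The new condition on preferences can be dropped \emph{if and only if} all priors are proportional on the atomless part of the state space. On an atomless space, existence for general convex preferences thus holds for one prior and fails for every larger set of this kind. Moreover, with a set of priors that is only weakly compact, equilibria can fail to exist for two risk--neutral expected utility agents.

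We know of no earlier general existence theorem for Knight--Walras equilibria with infinitely many states. Aliprantis, Tourky and Yannelis (2001) treat nonlinear prices in infinite dimensions, but their nonlinearity is endogenous and is not prescribed by a set of priors. Mas-Colell and Zame (1996) and Monteiro (1996) study incomplete security markets with a continuum of states. Our counterexamples take an idea from the Bayesian game of Simon and Tomkowicz (2018): equilibrium forces a recursion on a tree which has no approximate measurable solution. They use a parity rule. We use recursive majority, whose noise sensitivity is well known (Benjamini, Kalai and Schramm, 1999). The new step is to generate the recursion from concave utilities and price ambiguity.

Section 2 sets up the model. Section 3 contains the existence theorem and Section 4 the converse results. Section 5 lists open cases. All proofs are in the Appendix.

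\section{Knight--Walras Equilibrium}

\subsection{Priors and Forward Prices}

Let $(\Omega,\cF)$ be a measurable space and $\PP$ a nonempty convex set of mutually equivalent probability measures. For finite $\Omega$, equivalence corresponds to the full support assumption of Bei\ss ner and Riedel. Fix $P_0\in\PP$. The expectation $E$, the spaces $L^p$ and all almost sure statements refer to $P_0$. Put
$$\cQ=\{dP/dP_0: P\in\PP\},\qquad \EE X=\sup_{q\in\cQ}E[qX].$$
We call $\PP$ \emph{compact} if it is compact in total variation, that is, if $\cQ$ is norm compact in $L^1$. It has \emph{bounded likelihood ratios} if $1/K\le q\le K$ for some constant $K$ and all $q\in\cQ$. Let $\cG$ be the $\sigma$--field generated by $\cQ$ and the null sets. Let $\Omega_c$ be the atomless part of $\Omega$; its complement is a union of at most countably many atoms.

The commodity space is $\XX=L^\infty$, and $[0,M]=\{c\in\XX:0\le c\le M\}$. A \emph{state price} is a measurable $\psi\ge0$ with $\EE\psi<\infty$. It assigns the forward price $\EE[\psi X]$ to $X\in\XX$.

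\subsection{The Economy}

Agents $i=1,\dots,I$ have endowments $e^i\in\XX_+$ and utility functions $U^i:\XX_+\to\RR$. We write $\bar e=\sum_ie^i$. The equilibrium concept is that of Bei\ss ner and Riedel (2016).

\begin{defi}
A state price $\psi$ and an allocation $(c^i)\in\XX_+^I$ form a \emph{Knight--Walras equilibrium} if $\sum_ic^i\le\bar e$ and each $c^i$ maximizes $U^i$ on
$$\mathbb B(\psi,e^i)=\{c\in\XX_+:\EE[\psi(c-e^i)]\le0\}.$$
\end{defi}

The usual models of ambiguity aversion have the following form.

\begin{ex}\label{ExU}
Let $\cM$ be a norm compact set of probability densities in $L^1$, and let $u:\RR_+\to\RR$ be continuous, concave and strictly increasing. Let $V:C(\cM)\to\RR$ be continuous, monotone and quasi--concave, with $V(f+\eps)>V(f)$ for constants $\eps>0$. Set
$$U(c)=V(f_c),\qquad f_c(m)=E[m\,u(c)].$$
The choice $V(f)=\inf_m(f(m)+\gamma(m))$, with a penalty $\gamma$ that is bounded below, gives variational preferences (Maccheroni, Marinacci and Rustichini, 2006). Special cases are multiple prior utility (Gilboa and Schmeidler, 1989), where $\gamma=0$, and utility anchored at an endowment $e$, where $\gamma=-f_e$. Integrating a concave, strictly increasing function of $f$ against a second--order prior gives the smooth model of Klibanoff, Marinacci and Mukerji (2005).
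\end{ex}

\section{Existence of Knight--Walras Equilibria}

The first assumption collects conditions of a standard type.

\begin{as}\label{A1}
For every agent $i$:
\begin{enumerate}
\item[(i)] $e^i>0$ a.s., $U^i(e^i)>U^i(0)$, and $\bar e$ is bounded away from zero.
\item[(ii)] $U^i$ is monotone and quasi--concave. For all constants $M,\eps>0$, it is uniformly $\|\cdot\|_1$--continuous on $[0,M]$, and $\inf_{c\in[0,M]}\big(U^i(c+\eps)-U^i(c)\big)>0$.
\end{enumerate}
\end{as}

If $c_n\to c$ weak$^*$, we may regard $c_n-c$ as increasingly fine noise. By convexity, removing this noise on all of $\Omega$ does not hurt in the limit. We require the same on every event of $\cG$.

\begin{as}[Eventwise noise aversion]\label{A2}
If $c_n\in[0,M]$ converges weak$^*$ to $c$ and $A\in\cG$, then for every $i$
$$\liminf_n\big(U^i(1_Ac+1_{A^c}c_n)-U^i(c_n)\big)\ge0.$$
\end{as}

\begin{as}\label{A3}
$\PP$ is compact, and one of the following holds.
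\begin{enumerate}
\item[(a)] $\PP$ has bounded likelihood ratios.
\item[(b)] $\sup_{q\in\cQ}E[q^s+q^{-s}]<\infty$ for every $s\ge1$. Moreover, for every $M$ there are $\alpha,t_0>0$ such that $U^i(c1_{B^c}+t^\alpha)>U^i(c)$ for all $i$, $c\in[0,M]$, $0<t\le t_0$ and events $B$ with $P_0(B)\le t$.
\end{enumerate}
\end{as}

\begin{thm}\label{MAIN}
Under Assumptions \ref{A1}--\ref{A3}, there is a Knight--Walras equilibrium $(\psi,(c^i))$. It can be chosen such that $\sum_ic^i=\theta\bar e$ for a constant $\theta\in(0,1]$.
\end{thm}

One cannot always take $\theta=1$.\footnote{Take two states, two agents with strictly monotone utilities, and more than one prior. Exact clearing forces $\psi(c^1-e^1)$ to have mean zero under all priors, so there is no trade. But if the marginal rates of substitution at the endowments are far enough apart, no price makes both agents refrain from trade.} The next result shows how to verify the conditions on preferences.

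\begin{pro}\label{Pref}\leavevmode
\begin{enumerate}
\item If every $q\in\cQ$ is a.s.\ constant on $\Omega_c$, then Assumption \ref{A1}(ii) implies Assumption \ref{A2}. This applies if $\Omega$ is countable or $\PP$ is a singleton.
\item The utilities of Example \ref{ExU} satisfy Assumptions \ref{A1}(ii) and \ref{A2}, and $U(e)>U(0)$ if $e>0$ a.s. If $\cM$ is bounded in $L^2$, they also satisfy the condition on utilities in Assumption \ref{A3}(b).
\item Let $U$ satisfy Assumption \ref{A1}(ii). Suppose it is risk averse under some $Q\sim P_0$, in the sense that $U(E^Q[c\mid\mathcal H])\ge U(c)$ for all $c\in\XX_+$ and all $\sigma$--fields $\mathcal H\subset\cF$. Then $U$ satisfies Assumption \ref{A2}.
\end{enumerate}
\end{pro}

Bei\ss ner and Riedel (2016) assume a finite $\Omega$, a compact set of full support priors, strictly positive endowments, and continuous, concave, monotone, locally non--satiated utilities. Assumptions \ref{A1} and \ref{A3}(a) then follow by compactness, and Assumption \ref{A2} follows from part 1. So Theorem \ref{MAIN} contains their theorem. Part 2 immediately gives the following result.

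\begin{cor}\label{Cor}
Let $\PP$ be compact with $\sup_{q\in\cQ}E[q^s+q^{-s}]<\infty$ for all $s\ge1$. Let $e^i>0$ a.s., let $\bar e$ be bounded away from zero, and let each $U^i$ be as in Example \ref{ExU} with $\cM^i\subset\cQ$. Then a Knight--Walras equilibrium exists.
\end{cor}

\begin{ex}
Let $P_0$ be Wiener measure on $C[0,T]$. Take a uniformly bounded set of progressively measurable drifts which contains zero and is compact in $L^2(dt\otimes P_0)$. Let $\cQ$ be the closed convex hull of the Girsanov densities. It is compact by Scheff\'e's lemma and Mazur's compactness theorem. The moment bounds pass to the hull by convexity and Fatou's lemma. Hence these priors satisfy the conditions of Corollary \ref{Cor}.
\end{ex}

\section{Non--Existence of Knight--Walras Equilibria}

With a single prior, Assumption \ref{A1} alone yields existence; this is a version of Bewley's theorem. Among compact sets of priors with bounded likelihood ratios, we now identify exactly those for which this remains true.

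\begin{thm}\label{CHAR}
Let $\PP$ be compact with bounded likelihood ratios. The following are equivalent.
\begin{enumerate}
\item Every economy with priors $\PP$ that satisfies Assumption \ref{A1} has a Knight--Walras equilibrium.
\item Every $q\in\cQ$ is a.s.\ constant on $\Omega_c$.
\end{enumerate}
If the second statement fails, there is an economy without equilibrium which has two agents, endowments $e^1=e^2=1$, and concave, strictly monotone, $\|\cdot\|_1$--Lipschitz utilities.
\end{thm}

On an atomless space, the second statement says that $\PP$ is a singleton. Existence can therefore fail for the segment between two arbitrarily close priors.

The mechanism is as follows. If the priors disagree about the odds of two events, price ambiguity obstructs transfers between them. This leaves a wedge between the agents' marginal rates of substitution. With the wedge, the first order conditions for trade inside the events are no longer those of a concave welfare problem. For suitable utilities they have no measurable solution, even approximately.

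The same obstruction can be placed in the priors instead of the utilities.

\begin{thm}\label{WEAK}
Let $(\Omega,\cF,P_0)$ be atomless and $0<\delta<1$. There is a convex, weakly compact set $\cQ\subset L^1$ of densities, with $1\in\cQ$ and $|q-1|\le\delta$ for all $q\in\cQ$, and an economy with these priors that has no Knight--Walras equilibrium. It consists of two risk--neutral expected utility agents with endowments $e^1=e^2=1$ and beliefs equivalent to $P_0$.
\end{thm}

This economy satisfies every hypothesis of Theorem \ref{MAIN} except norm compactness of $\cQ$.

\section{Conclusion}

Knight--Walras equilibria exist on arbitrary state spaces under Assumptions \ref{A1}--\ref{A3}. Neither eventwise noise aversion nor norm compactness can be removed from this statement. Particular non--compact sets of priors may still admit equilibria. We leave open the set of all adapted drifts with values in a given interval, as well as the mutually singular priors that arise under volatility uncertainty.

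\appendix

\section{Existence}

On $[0,M]$, weak$^*$ convergence coincides with weak convergence in $L^1$. By Mazur's lemma, a quasi--concave, $\|\cdot\|_1$--continuous function on $[0,M]$ is therefore weak$^*$ upper semicontinuous.

\begin{proof}[Proof of Proposition \ref{Pref}]
Let $c_n,c,A$ be as in Assumption \ref{A2}, and put $d_n=1_Ac+1_{A^c}c_n$.

1. On the atomic part, $c_n\to c$ in $L^1$. Either $A\cap\Omega_c$ or $\Omega_c\setminus A$ is null. In the first case $\|d_n-c_n\|_1\to0$, and we use uniform continuity. In the second case $\|d_n-c\|_1\to0$, and we use continuity and weak$^*$ upper semicontinuity.

2. Monotonicity and quasi--concavity are clear. The functions $f_c+t$, with $c\in[0,M]$ and $0\le t\le1$, are bounded and equi--Lipschitz, so their closure in $C(\cM)$ is compact. On this closure, $V$ is uniformly continuous and $V(\cdot+\eps)-V(\cdot)$ has a positive minimum. Since $\cM$ is uniformly integrable, $c\mapsto f_c$ is uniformly $\|\cdot\|_1$--continuous on $[0,M]$. Also $f_{c+\eps}\ge f_c+\kappa\eps$ for $\eps\le1$, where $\kappa=u(M+2)-u(M+1)$. This proves Assumption \ref{A1}(ii). If $e>0$ a.s., then $\min_\cM(f_e-f_0)>0$, so $U(e)>U(0)$.

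For each $m$, the sequence $(f_{c_n}-f_{d_n})(m)=E[m1_A(u(c_n)-u(c))]$ has nonpositive upper limit by weak$^*$ upper semicontinuity. By equicontinuity, $f_{c_n}\le f_{d_n}+t_n$ with constants $0\le t_n\to0$. Assumption \ref{A2} follows.

If $\cM$ is bounded in $L^2$ and $P_0(B)\le t\le1$, the Cauchy--Schwarz inequality gives $f_{c1_{B^c}+t^{1/3}}\ge f_c+\kappa t^{1/3}-Ct^{1/2}$, with $C$ independent of $c\in[0,M]$ and $B$. So $\alpha=1/3$ works.

3. Partition $A$ into finitely many events on which $c$ varies by at most $\eps$. Let $\mathcal H$ be generated by these events and all measurable subsets of $A^c$. For large $n$ we have $\|E^Q[c_n\mid\mathcal H]-d_n\|_\infty\le2\eps$. Now use $U(E^Q[c_n\mid\mathcal H])\ge U(c_n)$ and uniform continuity, and let $\eps\to0$.
\end{proof}

We need the finite case with a supporting prior for each agent. The fixed point argument is the classical one, which Bei\ss ner and Riedel also follow.

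\begin{lem}\label{Fin}
Let $\Omega$ be finite, let $\PP$ be compact with full support, let all $e^i$ be strictly positive, and let Assumption \ref{A1}(ii) hold. Then there are an equilibrium $(\psi,(c^i))$ with $\psi\ne0$, a constant $\theta\le1$ with $\sum_ic^i=\theta\bar e$, and densities $q^i\in\cQ$ such that $U^i(d)>U^i(c^i)$ implies $E[q^i\psi(d-e^i)]\ge0$.
\end{lem}

\begin{proof}
Let $\Sigma=\{\psi\ge0:E[\psi\bar e]=1\}$. The function $\EE[\psi(c-e^i)]$ is jointly continuous, convex in $c$, and negative at $c=0$ for $\psi\in\Sigma$. So $\mathbb B(\psi,e^i)\cap[0,2\bar e]$ is a continuous correspondence on $\Sigma$. The theorems of Berge and Kakutani give $(\psi,(c^i))$ such that each $c^i$ is optimal in this truncated set and $\psi$ maximizes $E[\psi\sum_ic^i]$ on $\Sigma$.

The maximal value is $\theta=\max_\omega\sum_ic^i(\omega)/\bar e(\omega)$, and $\sum_ic^i=\theta\bar e$ wherever $\psi>0$. Adding the budget constraints under $P_0$ gives $\theta\le1$. Give $\theta\bar e-\sum_ic^i$ to agent 1. This costs nothing and preserves optimality in the truncated set.

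Suppose $d\in\mathbb B(\psi,e^i)$ and $U^i(d)>U^i(c^i)$. Choose $0<\gamma<1$ with $U^i(\gamma d)>U^i(c^i)$. For $0<\lambda<1$, the plan $c'=(1-\lambda)c^i+\lambda\gamma d$ satisfies $U^i(c')\ge U^i(c^i)$ and $\EE[\psi(c'-e^i)]<0$. For small $\lambda$ and then small $\eps>0$, the plan $c'+\eps$ lies in the truncated set and is better than $c^i$. This is a contradiction, so we have an equilibrium.

Thus $\max_{q\in\cQ}E[q\psi(d-e^i)]\ge0$ on the convex set $\{d:U^i(d)>U^i(c^i)\}$. Since $\cQ$ is compact and convex, Sion's minimax theorem provides $q^i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
Put $M=\|\bar e\|_\infty$. The proof has five steps.

\medskip\noindent\emph{1. Finite economies.} Choose increasing finite $\sigma$--fields $\cF_n$, generating $\cF_\infty$, with two properties.
\begin{enumerate}
\item[(F1)] $\cG\subset\cF_\infty$ up to null sets, and $e^i_n=E[e^i\mid\cF_n]\to e^i$ in $L^\infty$.
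\item[(F2)] For each $i$ and $d\in[0,n]$ there is an $\cF_{n+1}$--measurable $d'\ge0$ with $\|d'\|_\infty\le\|d\|_\infty+1$, $|U^i(d')-U^i(d)|\le1/n$ and $\|E[d'-d\mid\cF_n]\|_\infty\le1/n$.
\end{enumerate}
(F1) is possible because $\cQ$ is separable. For (F2), note that $d\mapsto(\|d\|_\infty,U^i(d),E[d\mid\cF_n])$ is $\|\cdot\|_\infty$--continuous and maps $[0,n]$ to a bounded subset of a finite--dimensional space. The images of finitely many simple plans thus form a $1/n$--net, and we make these plans $\cF_{n+1}$--measurable.

Apply Lemma \ref{Fin} on the non--null atoms of $\cF_n$, with endowments $e^i_n$. We obtain $\cF_n$--measurable $\psi_n$ and $c^i_n\in[0,M]$, numbers $\theta_n\le1$ and densities $q^i_n\in\cQ$ with
\begin{equation}\label{fin}
\sum_ic^i_n=\theta_n\sum_ie^i_n,\qquad \EE[\psi_n(c^i_n-e^i_n)]\le0,
\end{equation}
such that for $\cF_n$--measurable $d\ge0$
\begin{equation}\label{supp}
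U^i(d)>U^i(c^i_n)\quad\Longrightarrow\quad E[q^i_n\psi_nd]\ge E[q^i_n\psi_ne^i_n]\ge E[q^i_n\psi_nc^i_n].
\end{equation}
Normalize $\max_iE[q^i_n\psi_n]=1$. We have $U^1(\theta_nM)\ge U^1(c^1_n)\ge U^1(e^1_n)\to U^1(e^1)>U^1(0)$, so $\liminf\theta_n>0$. After dropping finitely many $n$, there is a constant $\delta>0$ with $\sum_ic^i_n\ge\delta$.

\medskip\noindent\emph{2. The family $\{q\psi_n:q\in\cQ,\ n\}$ is uniformly integrable.} Define
$$\phi(t)=\sup\big\{E[q^i_n\psi_nc^i_n1_B]:\ i,\ n,\ B\in\cF_n,\ P_0(B)\le t\big\}\le M.$$
Given $\eps>0$, Assumption \ref{A1}(ii) yields $t>0$ such that $U^i(c1_{B^c}+\eps)>U^i(c)$ for $c\in[0,M]$ and $P_0(B)\le t$. Then \eqref{supp} gives $\phi(t)\le\eps$. So $\phi(t)\to0$ as $t\to0$. In case (b) of Assumption \ref{A3}, the same argument gives $\phi(t)\le t^\alpha$ for $t\le t_0$.

Let $R=E[q\mid\cF_n]/E[q^i_n\mid\cF_n]$, and let $F(x)$ be the supremum of $P_0(R>x)$ over $q,i,n$. In case (a), $F$ vanishes for large $x$. In case (b), $R\le E[q\mid\cF_n]\,E[1/q^i_n\mid\cF_n]$ has uniformly bounded moments of each order, so $F$ decays faster than any power. In both cases $\int_0^\infty\phi(F(x))\,dx<\infty$. For $B\in\cF_n$,
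$$E[q\psi_nc^i_n1_B]=\int_0^\infty E\big[q^i_n\psi_nc^i_n1_{B\cap\{R>x\}}\big]\,dx\le\bar\phi(P_0(B)),$$
where $\bar\phi(t)=\int_0^\infty\phi(\min\{t,F(x)\})\,dx$ is bounded and tends to zero with $t$. Summing over $i$ gives $E[q\psi_n1_B]\le I\bar\phi(P_0(B))/\delta$. In particular $E[q\psi_n]\le C$ for a constant $C$, and $P_0(\psi_n>N)\le C/N$. For any $B\in\cF$ we get
$$E[q\psi_n1_B]\le I\bar\phi(C/N)/\delta+N\,E[q1_B].$$
The compact set $\cQ$ is uniformly integrable, so the claim follows.

\medskip\noindent\emph{3. Limits and feasibility.} By compactness and the Dunford--Pettis theorem, along a subsequence $\theta_n\to\theta\in(0,1]$, $q^i_n\to q^i\in\cQ$ in $L^1$, and
$$\psi_n\to\psi,\qquad c^i_n\to c^i,\qquad\psi_nc^i_n\to\chi^i\qquad\text{weakly in }L^1.$$
All limits are $\cF_\infty$--measurable up to null sets, and $0\le\chi^i\le M\psi$. Truncating $q\in\cQ$ and using Step 2, we see that $E[q\psi]\le C$ and that $q\psi_n\to q\psi$ and $q\psi_nc^i_n\to q\chi^i$ weakly. In particular $\psi$ is a state price.

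The sequence $(q^i_n-q^i)\psi_n$ is uniformly integrable and tends to zero in probability, hence in $L^1$. Therefore
\begin{equation}\label{lim}
q^i_n\psi_n\to q^i\psi,\qquad q^i_n\psi_nc^i_n\to q^i\chi^i\qquad\text{weakly in }L^1.
\end{equation}
So $\max_iE[q^i\psi]=1$ and $\psi\neq0$. By \eqref{fin} and (F1),
\begin{equation}\label{sum}
\sum_ic^i=\theta\bar e,\qquad\sum_i\chi^i=\theta\psi\bar e=\sum_i\psi c^i.
\end{equation}

\medskip\noindent\emph{4. Budget constraints.} Fix $i$, $A\in\cG$ and $\eps>0$. Put $a_n=E[1_A\mid\cF_n]$ and
$$d_n=a_nE[c^i\mid\cF_n]+(1-a_n)c^i_n\in[0,M].$$
By martingale convergence, $\|d_n-(1_Ac^i+1_{A^c}c^i_n)\|_1\to0$. Assumptions \ref{A1}(ii) and \ref{A2} give $U^i(d_n+\eps)>U^i(c^i_n)$ for large $n$. By \eqref{supp}, $E[q^i_n\psi_n(d_n-c^i_n)]\ge-\eps$. Let $n\to\infty$, using Step 2 and \eqref{lim}, and then let $\eps\to0$. We obtain
$$E[q^i1_A(\psi c^i-\chi^i)]\ge0\qquad\text{for all }A\in\cG.$$
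The density $q^i$ is strictly positive and $\cG$--measurable, so $E[\psi c^i-\chi^i\mid\cG]\ge0$. By \eqref{sum} these conditional expectations add up to zero. Hence each of them vanishes. Every $q\in\cQ$ is $\cG$--measurable, and thus
$$E[q\psi(c^i-e^i)]=E[q(\chi^i-\psi e^i)]=\lim_nE[q\psi_n(c^i_n-e^i_n)]\le0.$$

\medskip\noindent\emph{5. Maximality.} Let $U^i(d)>U^i(c^i)$, and choose $0<\gamma<1$ with $U^i(\gamma d)>U^i(c^i)$. For large $m$, let $d'_m$ be the plan that (F2) associates with $\gamma d$ at stage $m$. By weak$^*$ upper semicontinuity, $U^i(d'_m)>U^i(c^i)\ge\limsup_nU^i(c^i_n)$ for large $m$. So \eqref{supp} and \eqref{lim} give $E[q^i\psi(d'_m-e^i)]\ge0$.

Since $E[q^i\psi\mid\cF_m]\to q^i\psi$ in $L^1$, (F2) implies $E[q^i\psi(d'_m-\gamma d)]\to0$. Hence $\gamma E[q^i\psi d]\ge E[q^i\psi e^i]>0$. It follows that $E[q^i\psi(d-e^i)]>0$, so $d\notin\mathbb B(\psi,e^i)$.
\end{proof}

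\section{Non--Existence}

We first record the first order conditions. We then construct a system of such conditions without approximate solutions, and embed it in the two economies.

\begin{lem}\label{FOC}
Let $Y\subset L^\infty$ be convex, weak$^*$ compact and bounded below by a positive constant, and put $\Gamma(\xi)=\max_{y\in Y}E[y\xi]$. Let $U:L^1\to\RR$ be concave, Lipschitz and strictly monotone, and let $\psi\in L^1_+$. Suppose $c$ maximizes $U$ on $\{d\in\XX_+:\Gamma(\psi(d-1))\le0\}$. Then there are a supergradient $p\in L^\infty$ of $U$ at $c$, a number $\lambda>0$ and $y\in Y$ such that
$$\lambda y\psi\ge p,\text{ with equality on }\{c>0\},\qquad E[y\psi(c-1)]=\Gamma(\psi(c-1))=0.$$
\end{lem}

\begin{proof}
An optimum exists, so $\psi\ne0$ and $d=0$ is a Slater point. Hence $c$ maximizes $U(d)-\lambda\Gamma(\psi(d-1))$ on $\XX_+$ for some $\lambda\ge0$, with complementary slackness. Monotonicity gives $\lambda>0$. Both functions are norm continuous on $\XX$, so the Moreau--Rockafellar sum rule applies. Supergradients of $U$ lie in $L^\infty$ by the Lipschitz property. The set $\psi Y$ is convex and weakly compact in $L^1$, so the subgradients of the constraint are the $y\psi$ with $y$ a maximizer. We obtain $E[(p-\lambda y\psi)(d-c)]\le0$ for all $d\in\XX_+$, which gives the claim.
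\end{proof}

Let $\mathcal T$ be the set of finite words in the letters $1,2,3$. Equip $\Xi=[-\frac12,\frac12]^{\mathcal T}$ with the product $\mu$ of uniform distributions. Let $\zeta$ be the coordinate at the empty word, and define $T_l:\Xi\to\Xi$ by $(T_l\omega)_u=\omega_{lu}$. Then $\zeta,T_1,T_2,T_3$ are independent and each $T_l$ has law $\mu$. Put
$$Ls=s\circ T_1+s\circ T_2+s\circ T_3.$$
This operator and its adjoint $L^*$ have norm at most $3$ on every $L^p(\mu)$, $1\le p\le\infty$.

A \emph{block} consists of disjoint events $A,B\subset\Omega_c$ of equal positive probability and a measurable map $\pi:A\cup B\to\Xi$ with law $\mu$ under both $P_0(\cdot\mid A)$ and $P_0(\cdot\mid B)$. Such a map always exists, since both measures are atomless. Let $E'$ and $\|\cdot\|'$ be the expectation and the $L^1$ norm under $P_0(\cdot\mid A\cup B)$. For integrable $x$, let $x_A\in L^1(\mu)$ be the conditional expectation of $x$ given $\pi$ under $P_0(\cdot\mid A)$, viewed as a function on $\Xi$. Define $x_B$ likewise.

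Throughout, $0<\eps\le1/40$ and $\beta=\eps^4$. Let $H(u)=\max_{|y|\le2}(uy-y^2/2)$. This function is convex and nonnegative. Its derivative is odd, Lipschitz, bounded by $2$, and equal to $u$ for $|u|\le2$. With $v=v(x)=x_A-\frac12x_B$ and $r=Lx_B+\zeta$, define the convex functionals
$$\Phi_1(x)=\frac12\int H(v-\eps r)\,d\mu,\qquad\Phi_2(x)=\frac12\int H(v)\,d\mu.$$
Their gradients with respect to $E'$ are the following functions, composed with $\pi$:
$$\nabla\Phi_1=\begin{cases}H'(v-\eps r)&\text{on }A,\\-(\frac12+\eps L^*)H'(v-\eps r)&\text{on }B,\end{cases}\qquad
\nabla\Phi_2=\begin{cases}H'(v)&\text{on }A,\\-\frac12H'(v)&\text{on }B.\end{cases}$$
The gradients are bounded by $2$ and are $\|\cdot\|'$--Lipschitz in $x$ with an absolute constant. Also $\nabla\Phi_2$ is odd, $\Phi_i\ge0$ and $\Phi_i(0)\le1$.

\begin{lem}\label{Block}
Let $\eta>0$ and $C\ge1$. If $\eps$ is small enough in terms of $\eta$ and $C$, then on no block are there integrable functions $x^1,x^2,\Delta$ and functions $\rho,\tau,k$, the last three constant on $A$ and on $B$, such that
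\begin{enumerate}
\item[(a)] $\frac45\le\rho\le\frac54$, $0<\tau\le C$ and $\tau_A-\tau_B\ge\eta$;
\item[(b)] $|x^i|\le\rho$, $x^2=-\rho$ on $\{\Delta>0\}$, and $x^1=-\rho$ on $\{\Delta<0\}$;
\item[(c)] each of $\|x^1+x^2\|'$, $|E'[x^11_A]|$, $|E'[x^11_B]|$ and $\|\Delta-k+\tau\nabla\Phi_1(x^1)-\nabla\Phi_2(x^2)\|'$ is at most $C\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose such functions exist. Constants in $O(\cdot)$ depend only on $\eta$ and $C$.

\medskip\noindent\emph{1. Approximate complementarity.} Put $D=k-\tau\nabla\Phi_1(x^1)-\nabla\Phi_2(x^1)$. By (c), $\|D-\Delta\|'=O(\beta)$. If $k_A>2C+3$, then $D\ge1$ on $A$. By (b), $x^2=-\rho$ on $A$ outside a set of conditional probability $O(\beta)$, which contradicts $E'[x^21_A]=O(\beta)$. The other sign and the event $B$ are treated alike. So $k$ and $D$ are uniformly $O(1)$. We have pointwise
$$0\le\rho|D|-Dx^1\le2\rho|D-\Delta|+|D|\,|x^1+x^2|.$$
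Indeed, this follows from (b) where $D\Delta>0$, and from $|D|\le|D-\Delta|$ elsewhere. Write $a=x^1_A$ and $s=x^1_B$. Since $D$ is a function of $\pi$ on $A$ and on $B$,
\begin{equation}\label{gap}
\int(\rho_A|D_A|-D_Aa)\,d\mu=O(\beta),\qquad\int(\rho_B|D_B|-D_Bs)\,d\mu=O(\beta).
\end{equation}
Both $a$ and $s$ have mean $O(\beta)$.

\medskip\noindent\emph{2. Elimination of $a$.} At $x^1$ we have $|v|\le15/8$ and $|r|\le5$, so $H'$ acts as the identity in both gradients. Hence
$$D_A=k_A+(1+\tau_A)(a^*-a),\qquad a^*=\frac s2+\frac{\eps\tau_A}{1+\tau_A}\,r.$$
Here $|a^*|\le3/4\le\rho_A$, and $a^*$ has mean $O(\beta)$. By \eqref{gap},
$$(1+\tau_A)\int(a^*-a)^2d\mu=\int D_A(a^*-a)\,d\mu-k_A\int(a^*-a)\,d\mu\le O(\beta).$$
Thus $v=\eps\tau_Ar/(1+\tau_A)+O(\eps^2)$ in $L^2(\mu)$. In the same norm,
$$D_B=k_B+\tau_B\Big(\frac12+\eps L^*\Big)(v-\eps r)+\frac v2=k_B+\eps\,\frac{\tau_A-\tau_B}{2(1+\tau_A)}\,r+O(\eps^2).$$
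Insert this in \eqref{gap} and divide by the coefficient of $r$. For some real $k'$ we get
\begin{equation}\label{gap2}
\int|r+k'|\;\big|\rho_B\sgn(r+k')-s\big|\,d\mu=O(\eps).
\end{equation}

\medskip\noindent\emph{3. The majority recursion.} As $\zeta$ is uniform and independent of $Ls$, the variable $r$ has a density bounded by $1$. So $\mu(|r+k'|<\sqrt\eps)\le2\sqrt\eps$, and \eqref{gap2} gives $\|s-\rho_B\sgn(r+k')\|_1=O(\sqrt\eps)$. In particular $\sgn(r+k')$ has mean $O(\sqrt\eps)$. Change it on a set of measure $O(\sqrt\eps)$ to obtain $f:\Xi\to\{-1,1\}$ with mean zero. Let $\hat f=\sgn(Lf)$, which also has mean zero.

We have $\|r-\zeta-\rho_BLf\|_1=O(\sqrt\eps)$, while $|\rho_BLf|\ge4/5$ and $|\zeta|\le1/2$. Hence $\|\sgn r-\hat f\|_1=O(\sqrt\eps)$. The difference $\sgn(r+k')-\sgn r$ does not change sign and has mean $O(\sqrt\eps)$, so its $L^1$ norm is $O(\sqrt\eps)$. Altogether,
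\begin{equation}\label{maj}
\|f-\hat f\|_1=O(\sqrt\eps).
\end{equation}

\medskip\noindent\emph{4. Noise sensitivity.} Draw $\omega$ from $\mu$, and obtain $\omega^t$ by redrawing each coordinate independently with probability $t$. For $|g|\le1$, let $N_g(t)$ be the expectation of $g(\omega)g(\omega^t)$. Then $|N_g-N_{g'}|\le2\|g-g'\|_1$, and $N_g$ is a polynomial if $g$ depends on finitely many coordinates. So $N_f$ is continuous. As $N_f(0)=1$ and $N_f(1)=0$, there is $t$ with $N_f(t)=1/2$.

With $f_l=f\circ T_l$ we have $\hat f=(f_1+f_2+f_3-f_1f_2f_3)/2$. The three pairs $(f_l(\omega),f_l(\omega^t))$ are independent and centered. Therefore
$$N_{\hat f}(t)=\tfrac34N_f(t)+\tfrac14N_f(t)^3=\tfrac{13}{32}.$$
It follows that $\|f-\hat f\|_1\ge3/64$, contradicting \eqref{maj} for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{CHAR}]
The second statement implies the first by Theorem \ref{MAIN} and part 1 of Proposition \ref{Pref}.

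Conversely, let $g\in\cQ$ be non--constant on $\Omega_c$. There are numbers $\bar g,\gamma>0$ and events $A,B\subset\Omega_c$ of equal positive probability with $g\le\bar g-\gamma$ on $A$ and $g\ge\bar g+\gamma$ on $B$. Put $R=\Omega\setminus(A\cup B)$ and $\sigma^1=-\sigma^2=1_B-1_A$. Constants in $O(\cdot)$ depend only on $K,\bar g,\gamma$ and $P_0(A)$. We will fix $\eta\in(0,1/4]$ in Step 3 and then take $\eps$ small.

\medskip\noindent\emph{1. The economy.} The set $\{q/q':q,q'\in\cQ\}$ is compact in $L^1$. So there are finite partitions $(A_j)$ of $A$ and $(B_j)$ of $B$ with $P_0(A_j)=P_0(B_j)>0$ and
\begin{equation}\label{part}
\|q/q'-\Pi(q/q')\|_1\le\beta^2\qquad\text{for all }q,q'\in\cQ.
\end{equation}
Here $\Pi$ averages over each cell and is the identity on $R$. (Approximate a finite net by simple functions, then refine the cells to match their probabilities.) Make each pair $(A_j,B_j)$ a block, with functionals $\Phi_{i,j}$, and put $\Phi_i=\sum_jP_0(A_j\cup B_j)\Phi_{i,j}$. The gradient $\nabla\Phi_i$ with respect to $E$ equals $\nabla\Phi_{i,j}$ on block $j$ and vanishes on $R$.

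Let $e^i=1$. With $z=c-1$ and $m=\sigma^i\Pi z$, define
$$U^i(c)=Ez+\eta Em_+-\tfrac14Em_--\tfrac14E[|z|1_R]-\beta\Phi_i(z),$$
where $m_+,m_-\ge0$ are the positive and negative parts. This is concave and Lipschitz on $L^1$. Its supergradients have the form
$$p^i=1+h^i-\beta\nabla\Phi_i(z),$$
where $|h^i|\le1/4$, and on $A\cup B$ the function $h^i$ is constant on cells with $\sigma^ih^i\ge\eta$. Thus $1/2\le p^i\le3/2$. So $U^i$ is strictly monotone and Assumption \ref{A1} holds.

\medskip\noindent\emph{2. Gains from trade.} Suppose $(\psi,c^1,c^2)$ is an equilibrium. Put $z^i=c^i-1$, $m^i=\sigma^i\Pi z^i$ and $w=-z^1-z^2$. Then $|z^i|\le1$ and $0\le w\le2$. Lemma \ref{FOC} gives
$$\lambda_iq^i\psi=p^i+\nu^i,\qquad\nu^i\ge0,\qquad\nu^ic^i=0,\qquad E[(p^i+\nu^i)z^i]=0,$$
with $q^i\in\cQ$. Scale $\psi$ so that $\lambda_1=1$. By concavity, $E\nu^i=E[p^iz^i]\le U^i(c^i)-U^i(1)$. Put
$$S=\sum_iEm^i_+,\qquad W=Ew+\sum_i\big(E\nu^i+Em^i_-+E[|z^i|1_R]\big).$$
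Adding the two inequalities yields
\begin{equation}\label{W}
W\le4\eta S+8\beta.
\end{equation}

\medskip\noindent\emph{3. Mean trades are small.} For $q\in\cQ$, the two budget constraints give
$$0\ge E[q\psi z^i]\ge-E[q\psi w]\ge-K^2E[(p^1+\nu^1)w]\ge-2K^2W.$$
Apply this to $q=g$ and $q=1$. With $f=(g-\bar g)/q^1$ we obtain $E[f(p^1+\nu^1)z^i]=O(W)$. Replace $p^1+\nu^1$ by $1+h^1$, discard $R$, and replace $f$ by $\Pi f$ using \eqref{part}. The total error is $O(W+\beta)$. The factor in front of $z^i$ is now constant on cells, so
$$E[\sigma^1(\Pi f)(1+h^1)\,m^i]=O(W+\beta).$$
On $A\cup B$, the weight $\sigma^1(\Pi f)(1+h^1)$ lies between $3\gamma/(4K)$ and $2K^2$. Since $Em^i_-\le W$, we get $S\le C_0(W+\beta)$, where $C_0\ge1$ does not depend on $\eta$ or $\eps$. Fix $\eta=1/(8C_0)$. Then \eqref{W} gives $W\le17\beta$, and so $S=O(\beta)$.

\medskip\noindent\emph{4. Reduction to one block.} We have $q^2\psi\ge1/(2K^2)$ and $\lambda_2E[q^2\psi]\le2$, so $\lambda_2\le4K^2$. Put $\tilde\tau=\lambda_2q^2/q^1$ and $\tau=\Pi\tilde\tau$. Then $0<\tau\le4K^4$ and $\|\tilde\tau-\tau\|_1=O(\beta^2)$. On $A\cup B$ define
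$$\Delta=\frac{\tilde\tau p^1-p^2}{\beta}=\frac{\nu^2-\tilde\tau\nu^1}{\beta},\qquad k=\frac{\tau(1+h^1)-(1+h^2)}{\beta}.$$
The second expression for $\Delta$ shows that $z^2=-1$ on $\{\Delta>0\}$, that $z^1=-1$ on $\{\Delta<0\}$, and that $\|\Delta\|_1=O(1)$. The first shows that
$$\Delta-k+\tau\nabla\Phi_1(z^1)-\nabla\Phi_2(z^2)=(\tilde\tau-\tau)p^1/\beta.$$
Hence $\|k\|_1=O(1)$, and the function $w+|m^1|+|\tilde\tau-\tau|/\beta+\beta|k|$ has average $O(\beta)$ on $A\cup B$. It has average $O(\beta)$ on at least one block $(A_j,B_j)$.

On that block, (b) and (c) of Lemma \ref{Block} hold with $x^i=z^i$ and $\rho=1$. Moreover $k=O(1)$ there, so $\tau=(1+h^2)/(1+h^1)+O(\beta)$. Since $\sigma^ih^i\ge\eta$, for small $\eps$ we have $\tau\ge1+\eta$ on $A_j$ and $\tau\le1$ on $B_j$. So (a) holds as well, which contradicts the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{WEAK}]
Fix $\kappa=\delta/9$. Constants in $O(\cdot)$ may depend on $\kappa$, and $\eps$ is taken small.

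\medskip\noindent\emph{1. The economy.} Split $\Omega$ into events $A,B,C_1,C_2$ of probability $1/4$, and make $(A,B)$ a block. The function $\tilde H(u,t)=\max_{|y|\le2}(uy-ty^2/2)$ is sublinear, satisfies $0\le\tilde H\le2|u|+2|t|$, and equals $tH(u/t)$ for $t>0$. For $\xi\in L^1$ put $t_i=t_i(\xi)=4E[\xi1_{C_i}]$ and
\begin{align*}
\Theta_1(\xi)&=10t_1+\frac12\int\tilde H\big(v(\xi)-\eps L\xi_B-\eps t_1\zeta,\,t_1\big)\,d\mu,\\
\Theta_2(\xi)&=10t_2+\frac12\int\tilde H\big(v(\xi),t_2\big)\,d\mu,\\
\Gamma(\xi)&=E\xi+\kappa|E[\xi1_A]|+\kappa|E[\xi1_B]|+\frac\beta2\max\{0,\Theta_1(\xi),\Theta_2(\xi)\}.
\end{align*}
These functionals are sublinear and Lipschitz on $L^1$, uniformly in $\eps$. If $t_i>0$, then $\Theta_i(\xi)=10t_i+t_i\Phi_i(\xi/t_i)$.

Let $Y\subset L^\infty$ be the subdifferential of $\Gamma$ at zero. It is convex and weak$^*$ compact, it contains $1$, and $\Gamma(\xi)=\max_{y\in Y}E[y\xi]$. By the sum rule, a subgradient of $\Gamma$ at $\xi$ has the form
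\begin{equation}\label{y}
y=1+\kappa h+O(\beta)\quad\text{uniformly on }\Omega.
\end{equation}
Here $h=0$ on $C_1\cup C_2$. On $S\in\{A,B\}$, $h$ is a constant in $[-1,1]$, equal to the sign of $E[\xi1_S]$ if that number is nonzero.

Let $\cQ=\{y/Ey:y\in Y\}$. This set is convex and weakly compact in $L^1$, and $|q-1|\le\delta$ on it for small $\eps$. Moreover $\EE\xi\le0$ if and only if $\Gamma(\xi)\le0$. Let $e^i=1$ and $U^i(c)=E[p^ic]$, with the unnormalized beliefs
$$\begin{array}{c|cccc}&A&B&C_1&C_2\\\hline p^1&1&1&1&1/2\\p^2&1+\kappa&1&1/2&1\end{array}$$

Suppose $(\psi,c^1,c^2)$ is an equilibrium. Put $z^i=c^i-1$, $\xi^i=\psi z^i$ and $w=-z^1-z^2\ge0$. Lemma \ref{FOC} gives $\ell_i=1/\lambda_i>0$ and subgradients $y^i$ of $\Gamma$ at $\xi^i$, with $h^i$ as in \eqref{y}, such that
\begin{equation}\label{foc3}
\psi\ge\ell_ip^i/y^i,\text{ with equality on }\{c^i>0\},\qquad\Gamma(\xi^i)=E[y^i\xi^i]=0.
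\end{equation}
Scale $\psi$ so that $\max_i\ell_i=1$. From $E[y^i\psi]=E[y^i\psi c^i]=\ell_iE[p^ic^i]\le3$ we get $\|\xi^i\|_1\le E\psi=O(1)$.

\medskip\noindent\emph{2. Mean trades.} Let $\{i,j\}=\{1,2\}$ and $S\in\{A,B\}$. Suppose $E[\xi^j1_S]>0$. Then $E[\xi^i1_S]<0$, so $h^j=1$ and $h^i=-1$ on $S$. Agent $j$ consumes on a non--null part of $S$, and \eqref{foc3} gives
\begin{equation}\label{buy}
\frac{\ell_j}{\ell_i}\ge\frac1{1+\kappa}\cdot\frac{1+\kappa}{1-\kappa}-O(\beta)\ge1+\kappa.
\end{equation}
Now suppose $\ell_i=1-O(\beta)$. Then \eqref{buy} is impossible, so $E[\xi^j1_A]\le0$ and $E[\xi^j1_B]\le0$. On $C_i$ we have $\psi\ge1-O(\beta)>\ell_jp^j/y^j$, hence $c^j=0$ and $\xi^j\le-1+O(\beta)$. On $C_j$, \eqref{foc3} and $z^j\le1$ give $\xi^j\le\ell_j+O(\beta)$. The equation $\Gamma(\xi^j)=0$ reads
$$(1-\kappa)E[\xi^j1_A]+(1-\kappa)E[\xi^j1_B]+\frac{t_i(\xi^j)+1}4+\frac{t_j(\xi^j)-\ell_j}4+\frac{\ell_j-1}4=O(\beta).$$
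Each of the five terms is at most $O(\beta)$, so each is $O(\beta)$ in absolute value. Apply this first to an agent $i$ with $\ell_i=1$. We get $\ell_j=1-O(\beta)$, so we can exchange the roles. For both agents, therefore,
\begin{equation}\label{means}
\ell_j-1,\quad t_j(\xi^j)-1,\quad t_i(\xi^j)+1,\quad E[\xi^j1_A],\quad E[\xi^j1_B]\qquad\text{are all }O(\beta).
\end{equation}
In particular $\|\psi w\|'=O(\beta)$. Since $\psi\ge1/2$ on the block, also $\|w\|'=O(\beta)$.

\medskip\noindent\emph{3. Reduction to the block.} On $A\cup B$ put $\rho=\max_ip^i/(1+\kappa h^i)$. It is constant on $A$ and on $B$, with values in $[4/5,5/4]$. Where some agent consumes, $\psi=\max_i\ell_ip^i/y^i=\rho+O(\beta)$. Elsewhere $w=2$. Hence $\|\psi-\rho\|'=O(\beta)$, and $x^i=\rho z^i$ satisfies $|x^i|\le\rho$ and $\|x^i-\xi^i\|'=O(\beta)$.

By \eqref{means}, $\Theta_i(\xi^i)>0$, while $\Theta_j(\xi^i)\le-10+15/8+1+O(\eps)<0$ for $j\neq i$. So only $\Theta_i$ is active near $\xi^i$. As the block has probability $1/2$,
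$$y^i=1+\kappa h^i+\beta\,\nabla\Phi_i\big(\xi^i/t_i(\xi^i)\big)\qquad\text{on }A\cup B.$$
On the block, where $p^1=1$, define
$$\tau=p^2,\qquad\Delta=\frac{\ell_1y^2-\ell_2\tau y^1}{\beta},\qquad k=\frac{\ell_1(1+\kappa h^2)-\ell_2\tau(1+\kappa h^1)}{\beta}.$$
Condition (a) of Lemma \ref{Block} holds with $\eta=\kappa$. By \eqref{foc3}, $c^2=0$ on $\{\Delta>0\}$ and $c^1=0$ on $\{\Delta<0\}$, which gives (b). Finally,
$$\Delta-k=\ell_1\nabla\Phi_2\big(\xi^2/t_2(\xi^2)\big)-\ell_2\tau\nabla\Phi_1\big(\xi^1/t_1(\xi^1)\big).$$
So (c) follows from \eqref{means}, the bounds on $\|w\|'$ and $\|x^i-\xi^i\|'$, and the boundedness and Lipschitz continuity of the gradients. For small $\eps$ this contradicts Lemma \ref{Block}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ATY} Aliprantis, C.~D., R.~Tourky and N.~C. Yannelis (2001): ``A Theory of Value with Non-linear Prices: Equilibrium Analysis beyond Vector Lattices,'' \emph{Journal of Economic Theory}, 100, 22--72.

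\bibitem{BR16} Bei\ss ner, P., and F.~Riedel (2016): ``Knight--Walras Equilibria,'' arXiv:1605.04385.

\bibitem{BR19} Bei\ss ner, P., and F.~Riedel (2019): ``Equilibria under Knightian Price Uncertainty,'' \emph{Econometrica}, 87, 37--64.

\bibitem{BKS} Benjamini, I., G.~Kalai and O.~Schramm (1999): ``Noise Sensitivity of Boolean Functions and Applications to Percolation,'' \emph{Publications Math\'ematiques de l'IH\'ES}, 90, 5--43.

\bibitem{Bew} Bewley, T.~F. (1972): ``Existence of Equilibria in Economies with Infinitely Many Commodities,'' \emph{Journal of Economic Theory}, 4, 514--540.

\bibitem{GS} Gilboa, I., and D.~Schmeidler (1989): ``Maxmin Expected Utility with Non-unique Prior,'' \emph{Journal of Mathematical Economics}, 18, 141--153.

\bibitem{KMM} Klibanoff, P., M.~Marinacci and S.~Mukerji (2005): ``A Smooth Model of Decision Making under Ambiguity,'' \emph{Econometrica}, 73, 1849--1892.

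\bibitem{MMR} Maccheroni, F., M.~Marinacci and A.~Rustichini (2006): ``Ambiguity Aversion, Robustness, and the Variational Representation of Preferences,'' \emph{Econometrica}, 74, 1447--1498.

\bibitem{MZ} Mas-Colell, A., and W.~R. Zame (1996): ``The Existence of Security Market Equilibrium with a Non-atomic State Space,'' \emph{Journal of Mathematical Economics}, 26, 63--84.

\bibitem{Mon} Monteiro, P.~K. (1996): ``A New Proof of the Existence of Equilibrium in Incomplete Market Economies,'' \emph{Journal of Mathematical Economics}, 26, 85--101.

\bibitem{ST} Simon, R.~S., and G.~Tomkowicz (2018): ``A Bayesian Game without $\epsilon$-Equilibria,'' \emph{Israel Journal of Mathematics}, 227, 215--231; arXiv:1702.02090.

\end{thebibliography}

\end{document}
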